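\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{prb}{Problem}
\newtheorem{ex}{Example}
\def\Re{\mathbb{R}}
\def\Ce{\mathbb{C}}
\def\Pe{\mathbb{P}}
\def\V{\mathcal{V}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\1{\boldsymbol{1}}
\DeclareMathOperator{\Span}{Span}

\begin{document}

\title{Sharp root counts for the power-sum equations of linear regression without correspondences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
In linear regression without correspondences one seeks $\xi^*\in\Re^n$ from an $m\times n$ matrix $A$ and the unordered entries of $A\xi^*$. The first $r$ power sums of these entries give $r$ polynomial equations for $\xi^*$. For generic $A$, it is known that $n$ equations have at most $n!$ complex roots, and that $n+1$ equations have a single root provided that $\xi^*$ is also generic. We determine the worst case for every $r>n$: if $m\ge 2n$ and $A$ is generic, the largest number of complex roots over all right-hand sides is exactly $\lceil n/(r-n)\rceil$. Thus one additional equation lowers $n!$ to $n$, and $2n$ equations, but no fewer, determine every complex regression vector. The main step is to prove that pairwise non-proportional roots are always linearly independent. We also compute the dimension of the set of regression vectors for which at least $k$ roots remain. Finally, we show that a least-squares fit to $2n$ power sums has error at most linear in the noise, uniformly over all regression vectors and all noise levels.
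\end{abstract}
\begin{IEEEkeywords}
linear regression without correspondences, unlabeled sensing, power sums, identifiability, algebraic geometry
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

A linear model with $n$ parameters is determined by $n$ generic noiseless observations, as long as one knows which input produced which observation. When that pairing is lost, the observations survive only as a multiset, and all that can be learned from them is carried by their symmetric functions. The simplest of these are the power sums, that is, the empirical moments. This paper determines how much ambiguity the first few of them can leave.

\subsection{Linear Regression Without Correspondences}

Throughout, $m>n\ge 2$. We are given $A\in\Re^{m\times n}$ and $y\in\Re^m$ such that $\Pi^*y=A\xi^*$, where the permutation matrix $\Pi^*$ and the regression vector $\xi^*\in\Re^n$ are unknown. The power sum $p_j(u)=u_1^j+\dots+u_m^j$ ignores the order of the entries of $u$, so $\xi^*$ is a root of
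\begin{align}
p_j(Ax)=p_j(y),\qquad j=1,\dots,r. \label{eq:system}
\end{align}

\begin{prb}\label{prb:main}
Fix a generic $A$. How many roots can \eqref{eq:system} have when $y$ is arbitrary? How large must $r$ be for every $\xi^*$ to be the only root, and is the recovery then stable under noise?
\end{prb}

\subsection{Prior Art}

Unnikrishnan, Haghighatshoar and Vetterli \cite{UHV} proved that a generic $A$ and the whole vector $y$ determine every $\xi^*$ if and only if $m\ge 2n$; see \cite{Dok,TP,PT} for extensions. By Newton's identities this is the case $r=m$ of \eqref{eq:system}. Stability of maximum likelihood at low noise is treated in \cite{UHV,PT}, and statistical and computational limits in \cite{HSS,PWC}. These results use all $m$ observations.

Moment equations were proposed by Abid, Poon and Zou \cite{APZ} and by Song, Choi and Shi \cite{SCS}. Our starting point is the main theorem of Tsakiris, Peng, Conca, Kneip, Shi and Choi \cite{TPCKSC}: for generic $A$, $r=n$ and every $y$, the system has at most $n!$ complex roots. They also bound the effect of noise on the root nearest to $\xi^*$, with an unspecified H\"older exponent. The closest subsequent work is that of Liang, Lu, Tsakiris and Zhi \cite{LLTZ,LLTZ2}, who showed that $n!$ is attained, and that for $r=n+1$ the root is unique when $A$ and $\xi^*$ are \emph{both} generic. Their theorem does not bound the number of roots at the remaining $\xi^*$. To our knowledge, no bound below $n!$ valid for every $y$ was available for $r=n+1$.

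Several neighboring results deserve mention. Recovery of a multiset from power sums, without a subspace constraint, is studied in \cite{MSW}. Dym and Gortler \cite{DG} separate orbits on an $n$-dimensional set with $2n+1$ invariants drawn at random from a separating family, whereas the invariants in \eqref{eq:system} are prescribed and of low degree. Uniqueness and bi-Lipschitz stability for second moments under generic low-dimensional priors are proved in \cite{BDES,ABDE}. Finally, by work of Mather \cite{Mather} (see \cite{BE}), a generic projection of a smooth projective variety of dimension $n-1$ to $\Pe^{r-1}$ has at most $(n-1)/(r-n)+1$ points in each fiber. Our bound is the same number. Mather's theorem does not apply here, however, since the forms $p_j(Ax)$ have different degrees and are all tied to one matrix.

\subsection{Contributions}

For $m\ge 2n$ and $r>n$ we prove that the answer to the first question of Problem \ref{prb:main} is exactly $\lceil n/(r-n)\rceil$ (Theorem \ref{thm:count}). As $r$ runs through $n,n+1,n+2,\dots,2n-1,2n$, the worst-case number of roots is therefore
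\[
n!,\quad n,\quad \lceil n/2\rceil,\quad\dots,\quad 2,\quad 1 .
\]
The bound rests on a linear independence property of the roots (Theorem \ref{thm:indep}). We also find the exact dimension of the set of $\xi^*$ with at least $k$ roots (Theorem \ref{thm:strata}). The case $k=2$ contains the uniqueness theorem of \cite{LLTZ} and the one of \cite{UHV} quoted above. For corrupted observations we obtain an error bound with exponent $1$ from $2n$ power sums (Theorem \ref{thm:noise}).

\section{Theoretical Contributions}

We fix conventions in \S\ref{sec:generic}, give two examples in \S\ref{sec:examples}, state the results in \S\ref{sec:results} and prove them in \S\ref{sec:proofs}. The textbook facts on dimension that the proofs use are listed in Appendix \ref{app:dim}.

\subsection{Genericity}\label{sec:generic}

A statement holds for \emph{generic} $A$ if it holds for all $A\in\Ce^{m\times n}$ outside the zero set of some non-zero polynomial. It then holds for all real matrices outside a set of measure zero. The exceptional set never depends on $\xi^*$, on $y$ or on the noise. Dimensions are over $\Ce$, and roots are counted without multiplicity, as in \cite{TPCKSC}.

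For $u,v\in\Ce^m$ we write $u\cdot v=u^\top v$, without conjugation, and $u^e$ for the entrywise power. Thus $u^0=\1$ is the all-ones vector. A \emph{cone} is a closed subvariety of a vector space that is stable under scaling.

\subsection{Ambiguities Left by Symmetric Polynomials}\label{sec:examples}

Put $P_r=(p_1,\dots,p_r)$ and $F_r(x)=P_r(Ax)$. For $b\in\Ce^r$ and $k\ge2$ define
\begin{align*}
\V_r(b)=\{x\in\Ce^n: F_r(x)=b\},\qquad
\Sigma_{r,k}=\{\xi\in\Ce^n:\#\V_r(F_r(\xi))\ge k\}.
\end{align*}
The root locus of \eqref{eq:system} is $\V_r(P_r(y))$. The first example shows that the regression vectors excluded in \cite{LLTZ} exist for every real $A$ once $n\ge3$.

\begin{ex}\label{ex:sign}
Let $r\le 2n-2$. At most $n-1$ of the forms $p_j(Ax)$, $j\le r$, have odd degree. By the Borsuk--Ulam theorem they have a common zero $\xi$ on the unit sphere of $\Re^n$. Then $F_r(\xi)=F_r(-\xi)$.
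\end{ex}

The second shows that a small bound on the number of roots cannot follow from counting equations and unknowns alone.

\begin{ex}\label{ex:exp}
Let $m=n+1=3t$, so that the range of $A$ is a generic hyperplane $\{u:a\cdot u=0\}$. Split the coordinates into $t$ triples, and let $\sigma_i$ permute the $i$th triple cyclically. The equation $a\cdot(\sigma_iy-y)=0$ is one linear condition on that triple. So there is a real $y$ that satisfies all $t$ equations and is non-constant on each triple. Adding a multiple of $\1$ we arrange $a\cdot y=0$. The $2^t$ vectors $y+\sum_{i\in I}(\sigma_iy-y)$, $I\subset\{1,\dots,t\}$, are distinct permutations of $y$ in the range of $A$. Hence \eqref{eq:system} has at least $2^{(n+1)/3}$ roots for every $r$.
\end{ex}

The roots in Example \ref{ex:exp} satisfy many linear relations. Most of our work goes into ruling out such relations when $m\ge2n$.

\subsection{Main Results}\label{sec:results}

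\subsubsection{Exact data}

\begin{thm}\label{thm:count}
Let $m\ge2n$ and $r>n$. If $A$ is generic, then
\begin{align}
\max_{b\in\Ce^r}\#\V_r(b)=\Big\lceil\frac{n}{r-n}\Big\rceil . \label{eq:count}
\end{align}
For all $A$ in a non-empty Euclidean open subset of $\Re^{m\times n}$, the maximum is attained at some $b$ for which all the roots are real.
\end{thm}

Thus, for every $y$, at most $n$ of the roots of the square system of \cite{TPCKSC} satisfy the next equation. Moreover, $F_{2n}$ is injective on $\Ce^n$ and $F_{2n-1}$ is not, however large $m$ is. The hypothesis $m\ge2n$ is the weakest under which \eqref{eq:count} holds for all $r>n$, because for $m<2n$ not even the whole of $y$ determines every $\xi^*$. The structural fact behind Theorem \ref{thm:count} is the following.

\begin{thm}\label{thm:indep}
Let $m\ge2n$ and let $A$ be generic. For every $b\in\Ce^{n+1}$, any set of non-zero, pairwise non-proportional points of $\V_{n+1}(b)$ is linearly independent.
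\end{thm}

The next result measures how rare each degree of ambiguity is.

\begin{thm}\label{thm:strata}
Let $n<r\le m$ and $k\ge2$, and suppose that $m\ge2n$ or $k=2$. Put $\delta=n-(k-1)(r-n)$. If $A$ is generic, then $\Sigma_{r,k}$ is empty when $\delta\le0$ and has dimension exactly $\delta$ when $\delta\ge1$.
\end{thm}

For $r=n+1$ and $k=2$ this recovers the main theorem of \cite{LLTZ} and shows that its exceptional set has dimension $n-1$.

\subsubsection{Corrupted data}

Suppose that we observe $\tilde y=y+\varepsilon$ with $\varepsilon\in\Re^m$ arbitrary. An overdetermined system then typically has no root, so we work with its residual. Assume $\rho:=\|\tilde y\|_2\neq0$ and define, for $x\in\Re^n$,
\begin{align}
R(x)=\Big(\sum_{j=1}^{2n}\rho^{2-2j}\big(p_j(Ax)-p_j(\tilde y)\big)^2\Big)^{1/2}. \label{eq:res}
\end{align}
Since $\rho^2=p_2(\tilde y)$, this function depends on $\tilde y$ only through $2n$ power sums.

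\begin{thm}\label{thm:noise}
Let $m\ge2n$ and let $A\in\Re^{m\times n}$ be generic. There is a constant $C$, depending only on $A$, such that for all $\xi^*,\Pi^*,\varepsilon$ and all $x\in\Re^n$,
\begin{align}
\|x-\xi^*\|_2\le C\big(R(x)+\|\varepsilon\|_2\big). \label{eq:cert}
\end{align}
Moreover, $R$ attains its minimum, and every minimizer $\hat\xi$ satisfies $\|\hat\xi-\xi^*\|_2\le C\|\varepsilon\|_2$.
\end{thm}

Theorem 4 of \cite{TPCKSC} controls one of up to $n!$ roots, with an unspecified exponent. Here every minimizer is controlled, the exponent is $1$, and no smallness of the noise is required. The exponent is optimal: for $\varepsilon=(\Pi^*)^\top A(\xi'-\xi^*)$ the minimizer is $\xi'$.

\subsection{Proofs}\label{sec:proofs}

\subsubsection{Power sums and generic subspaces}

The first lemma removes $A$ from the problem. It is a standard incidence count, of the kind used in \cite{Kleiman,BDES}.

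\begin{lem}\label{lem:transfer}
Let $\cC\subset(\Ce^m)^d$ be a constructible set of linearly independent $d$-tuples, stable under multiplying a whole tuple by a non-zero scalar. For generic $A$, the set
\[
\cC_A=\{(x_1,\dots,x_d)\in(\Ce^n)^d:(Ax_1,\dots,Ax_d)\in\cC\}
\]
has dimension at most $\dim\cC-d(m-n)$. It is empty if $\dim\cC\le d(m-n)$.
\end{lem}
\begin{proof}
Write tuples as matrices. If $AX\in\cC$ then $X$ has rank $d$, so we may assume $d\le n$. Given such an $X$ and $U\in\cC$, the matrices $A$ with $AX=U$ form an affine space of dimension $m(n-d)$. Hence $\{(A,X):AX\in\cC\}$ has dimension at most $nd+\dim\cC+m(n-d)$. Subtracting $mn$ bounds its fiber over a generic $A$. A non-empty $\cC_A$ is stable under scaling and so has dimension at least $1$.
\end{proof}

The facts in the next lemma are known; compare \cite[Lemmas 2 and 4]{TPCKSC}.

\begin{lem}\label{lem:basic}
Let $1\le r\le m$.
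\begin{enumerate}
\item Every fiber of $P_r:\Ce^m\to\Ce^r$ has dimension $m-r$.
\item A non-zero $z$ with $P_r(z)=0$ has more than $r$ distinct entries.
\item If $P_r(u_\nu)$ is constant and $\|u_\nu\|\to\infty$, then every limit point $z$ of $u_\nu/\|u_\nu\|$ has $P_r(z)=0$.
\item If $r\ge n$ and $A$ is generic, then $\V_r(0)=\{0\}$ and every $\V_r(b)$ is finite.
\end{enumerate}
\end{lem}
\begin{proof}
1) By Newton's identities $P_m$ is onto with finite fibers, and $P_r^{-1}(b)=P_m^{-1}(\{b\}\times\Ce^{m-r})$.
2) Let $t_1,\dots,t_a$ be the distinct non-zero entries and $\mu_1,\dots,\mu_a>0$ their multiplicities. If $a\le r$, the invertible Vandermonde system $\sum_i\mu_it_i^j=0$, $1\le j\le a$, gives a contradiction.
3) This follows from homogeneity.
4) A generic $A$ is injective, so Lemma \ref{lem:transfer} for $\cC=P_r^{-1}(0)\setminus\{0\}$ gives $\V_r(0)=\{0\}$. By 3) each $\V_r(b)$ is then bounded, hence finite.
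\end{proof}

From here through \S\ref{sec:proof-indep} we assume $m\ge2n$ and write
\[
P=P_{n+1},\qquad N=P^{-1}(0),\qquad K(u)=\Span(\1,u,\dots,u^n).
\]
Let $\Omega\subset\Ce^m$ be the set of vectors with at least $n+1$ distinct entries. For $u\in\Omega$ the vectors $\1,u,\dots,u^n$ are independent. The complement of $\Omega$ is a finite union of $n$-dimensional subspaces, and $N\setminus\{0\}\subset\Omega$ by Lemma \ref{lem:basic}.

For $2\le d\le n$, let $\cC_d$ be the constructible set of linearly independent tuples $(u_1,\dots,u_d)\in\Omega^d$ for which there are $u_0\in\Ce^m$ and non-zero scalars $c_0,\dots,c_d$ with
\begin{align}
\sum_{i=0}^dc_iu_i=0,\qquad P(u_0)=P(u_1)=\dots=P(u_d). \label{eq:circuit}
\end{align}
Here and below, subscripts on $u$ label vectors. Our aim is to show $\dim\cC_d\le d(m-n)$. The cases $d\ge3$ and $d=2$ need different arguments.

\subsubsection{Relations among four or more roots}

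The space $K(u)$ is the row space of the Jacobian of $P$ at $u$. The next lemma is an affine version of the known fact that a hyperplane is tangent to a smooth non-degenerate complete intersection at only finitely many points \cite{FL}.

\begin{lem}\label{lem:contact}
Let $b\in\Ce^{n+1}$ and $w\in\Ce^m\setminus\Ce\1$. The set
$S(b,w)=\{u\in\Omega:P(u)=b,\ w\in K(u)\}$
has dimension at most $1$. It is finite if $b\notin\Delta:=P(\Ce^m\setminus\Omega)$.
\end{lem}
\begin{proof}
Write $S=S(b,w)$. On $S$ we have $w=\sum_{e=0}^n\eta_e(u)u^e$ with unique coefficients $\eta_e(u)$, which are regular functions by Cramer's rule.

We claim that $S$ contains no irreducible closed subvariety $Y$ of $\Ce^m$ of positive dimension. Suppose it does. Take $u_\nu\in Y$ with $\|u_\nu\|\to\infty$, and pass to a subsequence along which $z_\nu=u_\nu/\|u_\nu\|$ converges. The limit lies in $N\setminus\{0\}\subset\Omega$, so the coefficients in
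\[
w=\sum_{e=0}^n\big(\eta_e(u_\nu)\|u_\nu\|^e\big)z_\nu^e
\]
stay bounded. Therefore, for $e\ge1$, the function $\eta_e$ tends to $0$ at infinity on $Y$, and in particular is bounded on $Y$. The image of a regular function on $Y$ is a point or a cofinite set, so $\eta_e$ is constant. As $Y$ is unbounded, the constant is $0$. This gives $w\in\Ce\1$, a contradiction.

The variety $T=P^{-1}(b)\setminus\Omega$ is finite, since otherwise Lemma \ref{lem:basic} would give a non-zero point of $N$ outside $\Omega$. As $S$ is closed in $\Omega$, we have $\overline S\setminus S\subset T$. If $b\notin\Delta$, then $T$ is empty, so $S$ is closed, and finite by the claim. In general, suppose that $\overline S$ has a component of dimension at least $2$. Choose a point of it outside $T$ and an affine hyperplane through that point missing $T$. The intersection is closed, has positive dimension and lies in $S$, against the claim.
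\end{proof}

\begin{lem}\label{lem:long}
If $d\ge3$, then $\dim\cC_d\le d(m-n)$.
\end{lem}
\begin{proof}
Call a tuple in $\cC_d$ \emph{ordinary} if $K(u_1)\cap\dots\cap K(u_d)=\Ce\1$, and \emph{special} otherwise.

\emph{Ordinary tuples.} Fix $c$. On the $dm$-dimensional space $\sum c_iu_i=0$, conditions \eqref{eq:circuit} are the $d(n+1)$ equations $p_j(u_i)=p_j(u_0)$. A linear relation among their differentials amounts to univariate polynomials $q_1,\dots,q_d$ of degree at most $n$ such that, with $q_0=-(q_1+\dots+q_d)$,
\[
\sum_{i=0}^dq_i(u_i)\cdot\dot u_i=0\quad\text{whenever}\quad\sum_{i=0}^dc_i\dot u_i=0 .
\]
The $q_i$ are applied entrywise. Equivalently, there is $w\in\Ce^m$ with $q_i(u_i)=c_iw$ for $0\le i\le d$. At an ordinary tuple this forces $w=\kappa\1$ for a scalar $\kappa$. For $i\ge1$ we have $u_i\in\Omega$, so $q_i$ is the constant $c_i\kappa$. The equation for $i=0$ then reads $\kappa\sum_{i=0}^dc_i=0$.

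Hence the tangent space has dimension $d(m-n-1)$ if $\sum c_i\neq0$, and at most $d(m-n-1)+1$ if $\sum c_i=0$. The point $[c]\in\Pe^d$ moves in $d$ dimensions in the first case and in $d-1$ in the second. In both cases the total is at most $d(m-n)$.

\emph{Special tuples.} Each one is obtained by choosing $u_1\in\Omega$, then $[w]\in\Pe(K(u_1)/\Ce\1)\cong\Pe^{n-1}$, and then $u_2,\dots,u_d\in S(P(u_1),w)$. By Lemma \ref{lem:contact}, those with $P(u_1)\notin\Delta$ form a set of dimension at most $m+n-1$. Since $\dim\Delta\le n$, Lemma \ref{lem:basic} gives $\dim P^{-1}(\Delta)\le m-1$. So the others form a set of dimension at most $(m-1)+(n-1)+(d-1)$. Both numbers are at most $m+n+d-3$, and
\[
d(m-n)-(m+n+d-3)=2(m-2n)+(d-3)(m-n-1)\ge0 .\qedhere
\]
\end{proof}

\subsubsection{Relations among three roots}

For $d=2$ the last count is too weak. Instead we show that a component of excessive dimension must pass through a point where the Jacobian can be computed. Put $E=\{u\in\Ce^m:p_1(u)=0\}$ and $s=2(m-n-1)$. For $[c]\in\Pe^2$ let
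\[
M_c=\{(u_0,u_1,u_2)\in E^3:\textstyle\sum c_iu_i=0\},\qquad H_c=\{\alpha\in\Ce^3:\sum c_i\alpha_i=0\}.
\]
Let $Z_c\subset M_c$ be the cone defined by the $2n$ equations $p_j(u_i)=p_j(u_0)$, where $i=1,2$ and $2\le j\le n+1$. Since $\dim M_c=2m-2$, its components have dimension at least $s$. Call a component \emph{large} if its dimension exceeds $s$. For $\alpha\in H_c$ and $z\in E$ write $\alpha\otimes z=(\alpha_0z,\alpha_1z,\alpha_2z)$. This point lies in $Z_c$ whenever $z\in N$.

\begin{lem}\label{lem:rankone}
Let $c_0c_1c_2\ne0$, $\alpha\in H_c\setminus\{0\}$ and $z\in N\setminus\{0\}$. The tangent space of $Z_c$ at $\alpha\otimes z$ has dimension $s+\#\{1\le e\le n:D_e(\alpha)=0\}$, where
\[
D_e(\alpha)=c_0(\alpha_1\alpha_2)^e+c_1(\alpha_0\alpha_2)^e+c_2(\alpha_0\alpha_1)^e .
\]
In particular it has dimension $s$ if some $\alpha_i$ is zero.
\end{lem}
\begin{proof}
For $(\dot u_0,\dot u_1,\dot u_2)\in M_c$ put $t^{(e)}=(z^e\cdot\dot u_i)_{i=0,1,2}\in H_c$. As $\1,z,\dots,z^n$ are independent, the map $M_c\to H_c^n$ given by $(t^{(1)},\dots,t^{(n)})$ is onto. Up to the factor $e+1$, the differentials of the two equations of degree $e+1$ are
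\[
\alpha_1^et^{(e)}_1-\alpha_0^et^{(e)}_0,\qquad \alpha_2^et^{(e)}_2-\alpha_0^et^{(e)}_0 .
\]
At most one $\alpha_i$ is zero, so these two forms are independent on $\Ce^3$ and have rank at least $1$ on $H_c$. They have rank $2$ on $H_c$ exactly when their determinant with the form $\sum c_it^{(e)}_i$ is non-zero, and this determinant is $D_e(\alpha)$. Summing the ranks over $e$ gives the formula. If one $\alpha_i$ is zero, then $D_e(\alpha)$ has exactly one non-zero term.
\end{proof}

\begin{lem}\label{lem:large}
If $c_0c_1c_2\neq0$, a large component of $Z_c$ meets $\{u_0=0\}$ only at the origin, and $\dim Z_c\le s+1$. The set of $[c]\in\Pe^2$ with $\dim Z_c>s$ has dimension at most $1$.
\end{lem}
\begin{proof}
A non-zero point of $Z_c$ with $u_0=0$ has the form $\alpha\otimes z$ with $\alpha_0=0$ and $z\in N\setminus\{0\}$. By Lemma \ref{lem:rankone} it lies on no large component. The subspace $\{u_0=0\}$ has codimension $m-1$ in $M_c$. A large component, being a cone, therefore has dimension at most $m-1$, and $m-1\le s+1$ because $m\ge2n$.

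The projectivizations of the $Z_c$ are the fibers of a closed subset of $\Pe^2\times\Pe(E^3)$. So the condition $\dim Z_c>s$ is closed on $\Pe^2$. It fails at $c=(1,0,0)$, where $Z_c=\{0\}\times N\times N$.
\end{proof}

Three collinear points, that is, the case $\sum c_i=0$, require one more step. (By the preceding proof, large components can exist only when $m=2n$.) Up to scale $c=(\lambda-1,-\lambda,1)$ with $\lambda\ne0,1$, and we identify $M_c$ with $E^2$ through
\[
(u_0,u_1,u_2)=(u,\,u+v,\,u+\lambda v).
\]

\begin{lem}\label{lem:collinear}
If $\lambda$ is transcendental over $\mathbb{Q}$, every large component of $Z_c$ lies in $\{v=0\}$.
\end{lem}
\begin{proof}
Suppose that $Z$ is a large component not contained in $\{v=0\}$.

\emph{Step 1: $Z$ contains no point $\alpha\otimes z$ with $z\ne0$ and $\alpha$ non-constant.} Suppose it contains one. The $\alpha_i$ are distinct, and $\lambda=(\alpha_2-\alpha_0)/(\alpha_1-\alpha_0)$. If $p_j(z)\neq0$ for some $j\le n+1$, then $\alpha_0^j=\alpha_1^j=\alpha_2^j$, which makes $\lambda$ algebraic. Hence $z\in N$, and by Lemma \ref{lem:rankone} no $\alpha_i$ is zero.

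Put $\beta_i=1/\alpha_i$. The plane $H_c$ is spanned by $(1,1,1)$ and $\alpha$, and $D_e(\alpha)=0$ says that it contains $\beta^e$. Multiplying entrywise by $\beta$, this says that $(1,1,1),\beta,\beta^{e+1}$ are dependent. Their determinant is the Vandermonde determinant of $\beta$ times $h_{e-1}(\beta)$, where $h_a$ is the complete homogeneous symmetric polynomial of degree $a$. So $D_e(\alpha)=0$ if and only if $h_{e-1}(\beta)=0$. If this held for two values of $e$, the ratios of the $\beta_i$ would be algebraic by Proposition \ref{prp:h}, and so would $\lambda$.

By Lemma \ref{lem:rankone} the tangent space at $\alpha\otimes z$ thus has dimension at most $s+1\le\dim Z$. Hence $Z$ is the only component of $Z_c$ through this point (Proposition \ref{prp:tangent}). The plane $H_c\otimes z\subset Z_c$ passes through the point, so it lies in $Z$. But that plane has non-zero points with $u_0=0$, contradicting Lemma \ref{lem:large}.

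\emph{Step 2: letting the three points collide.} By Lemma \ref{lem:large} and compactness of the unit sphere, there is a constant $\gamma$ with $\|v\|\le\gamma\|u\|$ on $Z$. Consider
\[
Y=\{(u,v,\tau)\in E^2\times\Ce:\tau\neq0,\ (u,\tau v)\in Z\},
\]
which is irreducible of dimension $\dim Z+1\ge s+2$. The closure $B$ of its projection to $E^2$ is an irreducible cone containing $Z$. The inequality $\|v\|\le\gamma\|u\|$ fails somewhere on $B$, so $B\neq Z$ and $\dim B\ge s+2\ge m$. The subspace $\{u=v\}$ has codimension $m-1$, so $B$ contains a point $(z,z)$ with $z\ne0$.

Choose $(u_\nu,v_\nu,\tau_\nu)\in Y$ with $(u_\nu,v_\nu)\to(z,z)$. Since $|\tau_\nu|\|v_\nu\|\le\gamma\|u_\nu\|$, we may assume $\tau_\nu\to\tau$. Then $(z,\tau z)\in Z$, and Step 1 forces $\tau=0$. Therefore $(z,z,0)\in\overline Y$.

\emph{Step 3: the Jacobian at the collision.} For $2\le j\le n+1$, take the divided differences of $t\mapsto p_j(u+tv)$ at the nodes $(0,\tau)$ and $(0,\tau,\lambda\tau)$. These are $2n$ polynomials in $(u,v,\tau)$ that vanish on $\overline Y$. At $\tau=0$ they equal
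\[
j\,u^{j-1}\cdot v\qquad\text{and}\qquad\tbinom j2\,u^{j-2}\cdot v^2 .
\]
The first shows that $z\in N$, so $z\in\Omega$. Up to non-zero factors, their differentials with respect to $(u,v)$ at $(z,z,0)$ are
\[
z^{j-1}\cdot\big((j-1)\dot u+\dot v\big)\qquad\text{and}\qquad z^{j-1}\cdot\big((j-2)\dot u+2\dot v\big).
\]
Since $2(j-1)-(j-2)=j\ne0$ and $\1,z,\dots,z^n$ are independent, these $2n$ forms are independent on $E^2$. Hence $\dim\overline Y\le(2m-1)-2n=s+1$, a contradiction.
\end{proof}

\begin{lem}\label{lem:short}
$\dim\cC_2\le2(m-n)$.
\end{lem}
\begin{proof}
Note that $2(m-n)=s+2$. Consider a solution of \eqref{eq:circuit} with $u_1,u_2$ independent.

If $\sum c_i\ne0$, applying $p_1$ to the linear relation shows that all $u_i$ lie in $E$, so the triple lies in $Z_c$. By Lemma \ref{lem:large} these triples form a set of dimension at most $\max\{2+s,\,1+(s+1)\}=s+2$.

If $\sum c_i=0$, subtract from all three vectors the same multiple of $\1$, chosen to move them into $E$. This preserves \eqref{eq:circuit}, by the binomial theorem, and gives a point of $Z_c\setminus\{v=0\}$. The set of $\lambda$ for which $Z_c\setminus\{v=0\}$ has dimension above $s$ is constructible. It is countable by Lemma \ref{lem:collinear}, hence finite. For such $\lambda$ the dimension is $s+1$ by Lemma \ref{lem:large}. The translated triples therefore form a set of dimension at most $s+1$, and undoing the translation adds $1$.
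\end{proof}

\subsubsection{Proof of Theorem \ref{thm:indep}}\label{sec:proof-indep}

A generic $A$ is injective. As $\dim(\Ce^m\setminus\Omega)=n\le m-n$, Lemma \ref{lem:transfer} gives $Ax\in\Omega$ for all $x\neq0$. Lemmas \ref{lem:transfer}, \ref{lem:long} and \ref{lem:short} give $(\cC_d)_A=\emptyset$ for $2\le d\le n$.

Suppose that some non-zero, pairwise non-proportional points of $\V_{n+1}(b)$ are dependent, and let $x_0,\dots,x_d$ be a minimal dependent subset. Then $2\le d\le n$, the points $x_1,\dots,x_d$ are independent, and $\sum c_ix_i=0$ with every $c_i\ne0$. Thus $(x_1,\dots,x_d)\in(\cC_d)_A$, a contradiction. \qed

\subsubsection{Proof of Theorem \ref{thm:strata}}\label{sec:proof-strata}

Note that $\delta=r-k(r-n)=kn-(k-1)r$.

\emph{Upper bound.} For $1\le g\le r$ put $\ell=\lceil k/g\rceil$. Let $\cD_g$ be the set of independent $\ell$-tuples in $\Ce^m$ on which $P_r$ takes a common value $b$ with $b_j=0$ whenever $g\nmid j$. By Lemma \ref{lem:basic}, $\dim\cD_g\le r/g+\ell(m-r)$, so
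\[
\dim\cD_g-\ell(m-n)\le r/g-\ell(r-n)\le\delta/g .
\]
By Lemma \ref{lem:transfer}, for generic $A$ every $(\cD_g)_A$ is empty if $\delta\le0$, and has dimension at most $\delta$ otherwise. It remains to show that each $\xi\in\Sigma_{r,k}$ is the first member of a tuple in some $(\cD_g)_A$.

Let $b=F_r(\xi)$. Since $\V_r(0)=\{0\}$ and $k\ge2$, we have $b\neq0$, and so all roots are non-zero. Put $g=\gcd\{j:b_j\ne0\}$. If $x$ and $tx$ are both roots, then $t^jb_j=b_j$ for all $j$, whence $t^g=1$. So a line through the origin carries at most $g$ roots, and we can choose $\ell$ pairwise non-proportional roots starting with $\xi$. They are independent: by Theorem \ref{thm:indep} if $m\ge2n$, and because $\ell\le2$ if $k=2$. This is the required tuple.

\emph{Lower bound.} Let $\delta\ge1$, so that $k(r-n)\le r-1$. We construct one real matrix with $k$ roots that persist under perturbation. Let $\sigma$ be the cyclic shift of $\Ce^r$, let $z=(1,2,\dots,r)^\top$, and put $z_j=\sigma^jz$ for $j\in\mathbb{Z}/r$. The $z_j$ form a basis, because the Fourier coefficients $\sum_{a=1}^ra\zeta^{a-1}$, $\zeta^r=1$, equal $r(r+1)/2$ for $\zeta=1$ and $r/(\zeta-1)$ otherwise. Put
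\[
J=\{k,2k,\dots,(r-n)k\},\qquad W=\Span(z_j:j\notin J).
\]
Let $A_0\in\Re^{m\times n}$ have as columns the $z_j$ with $j\notin J$, padded with $m-r$ zeros. The padding does not affect power sums, so we regard $A_0$ as an isomorphism $\Ce^n\to W$. For $0\le i<k$ let $\xi_i\in\Re^n$ be the coordinate vector with $A_0\xi_i=z_i$. Then $(\xi_0,\dots,\xi_{k-1})$ is a zero of $G_{A_0}$, where
\[
G_A(x_0,\dots,x_{k-1})=\big(P_r(Ax_i)-P_r(Ax_0)\big)_{1\le i<k}\in\Ce^{(k-1)r}.
\]

The Jacobian $\Gamma$ of $P_r:\Ce^r\to\Ce^r$ at $z$ is invertible, as $z$ has distinct entries. By symmetry the Jacobian at $z_i$ is $\Gamma\sigma^{-i}$. The kernel of the differential of $G_{A_0}$ is therefore isomorphic to $\bigcap_{i=0}^{k-1}\sigma^{-i}W$. Now $\sigma^{-i}W$ is spanned by the $z_j$ with $j\notin J-i$, and the sets $J-i$ are pairwise disjoint. So the kernel has dimension $r-k(r-n)=\delta$, and the differential is onto.

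By the implicit function theorem, for every complex $A$ near $A_0$ the map $G_A$ vanishes on a $\delta$-dimensional manifold of tuples of distinct points. For real $A$ near $A_0$ it also vanishes at a real such tuple. The set of $A$ for which the zeros with distinct members have dimension at least $\delta$ is constructible and has an interior point. Hence it contains all generic $A$. By Lemma \ref{lem:basic} the projection of these tuples to $x_0\in\Sigma_{r,k}$ has finite fibers, so $\dim\Sigma_{r,k}\ge\delta$. \qed

\subsubsection{Proof of Theorem \ref{thm:count}}

Let $L=\lceil n/(r-n)\rceil$, and suppose first that $r\le2n$, so that $r\le m$. For $k=L+1$ we have $\delta\le0$, and Theorem \ref{thm:strata} shows that no $\V_r(b)$ has more than $L$ points. If $L\ge2$, then $k=L$ gives $\delta\ge1$, so some $\V_r(b)$ has $L$ points. For generic real $A$ near the matrix $A_0$ of \S\ref{sec:proof-strata} these can be taken real. If $L=1$, then $b=0$ attains the bound. For $r>2n$ we have $L=1$, and the claim follows from the case $r=2n$. \qed

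\subsubsection{Proof of Theorem \ref{thm:noise}}

Write $F=F_{2n}$. It is injective by Theorem \ref{thm:count}. We first show that for generic $A$ its differential is injective at every $\xi\ne0$. The equation $dF_\xi(v)=0$ says that $(u,w)=(A\xi,Av)$ satisfies
\begin{align}
u^e\cdot w=0,\qquad 0\le e<2n. \label{eq:kernel}
\end{align}
If $v$ is a non-zero multiple of $\xi$, this gives $F(\xi)=0$, which is impossible. The solutions of \eqref{eq:kernel} in which $u$ has exactly $a$ distinct entries form a set of dimension
\[
a+m-\min\{a,2n\}\le\max\{m,\,2m-2n\}=2(m-n).
\]
So Lemma \ref{lem:transfer} excludes independent pairs $(\xi,v)$ as well.

Let $Q=\{\xi\in\Re^n:\frac12\le\|A\xi\|_2\le\frac32\}$, a compact set. We claim that for some $\kappa>0$,
\begin{align}
\|F(x)-F(\xi)\|_2\ge\kappa\|x-\xi\|_2\qquad\text{for all }\xi\in Q,\ x\in\Re^n. \label{eq:lower}
\end{align}
Otherwise there are $\xi_\nu\in Q$ and $x_\nu\ne\xi_\nu$ with $\|F(x_\nu)-F(\xi_\nu)\|_2/\|x_\nu-\xi_\nu\|_2\to0$. The second coordinate of $F(x)$ is $\|Ax\|_2^2$, so the $x_\nu$ are bounded. Along a subsequence both sequences converge, and by injectivity they have the same limit $\xi\in Q$. A limit point of the unit vectors $(x_\nu-\xi_\nu)/\|x_\nu-\xi_\nu\|_2$ then lies in $\ker dF_\xi$, a contradiction.

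The assertions of the theorem are invariant under a common positive scaling of $x,\xi^*,\varepsilon$, so assume $\rho=1$. Then $R(x)=\|F(x)-P_{2n}(\tilde y)\|_2\ge\|Ax\|_2^2-1$, so $R$ attains its minimum. Let $\Lambda$ be a Lipschitz constant of $P_{2n}$ on the ball of radius $3/2$ in $\Re^m$.

If $\|\varepsilon\|_2\le\frac12$, then $\xi^*\in Q$ and $R(\xi^*)=\|P_{2n}(y)-P_{2n}(\tilde y)\|_2\le\Lambda\|\varepsilon\|_2$. By \eqref{eq:lower},
\[
\kappa\|x-\xi^*\|_2\le R(x)+\Lambda\|\varepsilon\|_2 .
\]
If $\|\varepsilon\|_2>\frac12$, then $R(0)\le\Lambda\le2\Lambda\|\varepsilon\|_2$. From $\|Ax\|_2\le1+R(x)$ and $\|A\xi^*\|_2\le1+\|\varepsilon\|_2$ we get
\[
\|A(x-\xi^*)\|_2\le R(x)+5\|\varepsilon\|_2 .
\]
As $A$ is injective, \eqref{eq:cert} holds in both cases. In both cases also $\min R\le2\Lambda\|\varepsilon\|_2$, which gives the bound on $\hat\xi$ after enlarging $C$. \qed

\section{Algorithmic Implications}

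Let $m\ge2n$ and let $A$ be generic. The first $2n$ power sums of the observations can be accumulated in one pass with $\mathcal{O}(mn)$ arithmetic operations. For exact data they may then replace $y$. One solves the square system as in \cite{TPCKSC} and tests its roots against the equations of degrees $n+1,n+2,\dots$ in turn. By Theorem \ref{thm:count} at most $\lceil n/t\rceil$ roots pass the first $t$ tests, and only $\xi^*$ passes the first $n$. Methods that rely on a unique root, such as those of \cite{LLTZ2}, have one for every $\xi^*$ when given $2n$ equations.

For noisy data, \eqref{eq:cert} bounds the error of any candidate, however it was obtained, in terms of its residual \eqref{eq:res}. We make no claim that $R$ can be minimized in time polynomial in $n$, and our proof gives no explicit value of $C$.

\section{Conclusions}

For a generic matrix with at least $2n$ rows, the first $r>n$ power-sum equations have $\lceil n/(r-n)\rceil$ complex roots in the worst case. The factorial ambiguity of the square system thus becomes linear after one more equation and disappears at $2n$ equations, where recovery is also Lipschitz stable. It remains open how small $m$ may be for an individual $r<2n$, and how the constant of Theorem \ref{thm:noise} grows for a random matrix.

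\appendices

\section{Facts about dimension}\label{app:dim}

We use the following standard results over $\Ce$ \cite{Mumford,Eisenbud}. A set is \emph{constructible} if it is a finite union of differences of closed subvarieties.

\begin{prp}
Let $f:X\to Y$ be a morphism of varieties and $\cC\subset X$ a constructible set. Then $f(\cC)$ is constructible, and so is the set of points of $Y$ over which the fiber of $\cC$ has a given dimension. If all fibers have dimension at most $t$, then $\dim\cC\le\dim f(\cC)+t$. If $Y$ is irreducible, the fiber over a generic point is empty or has dimension at most $\dim\cC-\dim Y$. If $X$ is projective and $\cC$ is closed, the fiber dimension is upper semicontinuous on $Y$.
\end{prp}

\begin{prp}
Each component of the zero set of $t$ polynomials on an irreducible affine variety $X$ has dimension at least $\dim X-t$. The components of a cone are cones. A cone of dimension greater than $t$ meets every linear subspace of codimension $t$ in a non-zero point.
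\end{prp}

By the \emph{tangent space} at a solution of a polynomial system we mean the kernel of the Jacobian of the given equations.

\begin{prp}\label{prp:tangent}
The dimension of the tangent space is at least that of every component of the solution set through the point. If equality holds for one component, no other component passes through the point.
\end{prp}

\begin{prp}
The Zariski and Euclidean closures of a constructible set coincide. A bounded closed subvariety of $\Ce^t$ is finite. A constructible subset of $\Ce^t$ with a Euclidean interior point contains a non-empty Zariski open set.
\end{prp}

\section{Complete symmetric polynomials}

The irreducibility below is a special case of a theorem of Dvornicich and Zannier on Schur polynomials \cite{DZ}. We include a short proof.

\begin{prp}\label{prp:h}
Let $h_a$ be the sum of all monomials of degree $a$ in $\beta_0,\beta_1,\beta_2$. For $a\ge1$ it is irreducible over $\Ce$. For distinct $a,a'\ge0$, the common zeros of $h_a$ and $h_{a'}$ in $\Pe^2$ are finite in number and defined over $\overline{\mathbb{Q}}$.
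\end{prp}
\begin{proof}
Any two plane curves meet, so for irreducibility it suffices to show that $h_a$ and its gradient have no common zero $\beta\neq0$. The divided difference of $t^{a+2}$ at $\beta_0,\beta_1,\beta_2$ is $h_a(\beta)$, and the one at $\beta_0,\beta_1,\beta_2,\beta_i$ is $\partial h_a/\partial\beta_i$. At a common zero, the Hermite interpolant $q$ of $t^{a+2}$ at $\beta_0,\beta_1,\beta_2$ therefore has degree at most $1$. Moreover, $f=t^{a+2}-q$ is divisible by $(t-\beta_i)\prod_j(t-\beta_j)$ for each $i$. So $f$ has three multiple roots or a root of multiplicity at least three, and $\gcd(f,f')$ has degree at least $2$. This gcd divides $tf'-(a+2)f=(a+2)q-tq'$, which has degree at most $1$ and must therefore vanish. Thus $q=0$, and so $\beta=0$.

Since $h_0=1$, any two distinct $h_a,h_{a'}$ are coprime. Their common zeros form a finite set defined over $\mathbb{Q}$.
\end{proof}

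\begin{thebibliography}{99}
\bibitem{UHV} J. Unnikrishnan, S. Haghighatshoar and M. Vetterli, ``Unlabeled sensing with random linear measurements,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{Dok} I. Dokmani\'c, ``Permutations unlabeled beyond sampling unknown,'' arXiv:1812.00498.
\bibitem{TP} M. C. Tsakiris and L. Peng, ``Homomorphic sensing,'' \emph{ICML}, 2019.
\bibitem{PT} L. Peng and M. C. Tsakiris, ``Homomorphic sensing of subspace arrangements,'' arXiv:2006.05158.
\bibitem{HSS} D. Hsu, K. Shi and X. Sun, ``Linear regression without correspondence,'' \emph{NIPS}, 2017.
\bibitem{PWC} A. Pananjady, M. J. Wainwright and T. A. Courtade, ``Linear regression with shuffled data: Statistical and computational limits of permutation recovery,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{APZ} A. Abid, A. Poon and J. Zou, ``Linear regression with shuffled labels,'' arXiv:1705.01342.
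\bibitem{SCS} X. Song, H. Choi and Y. Shi, ``Permuted linear model for header-free communication via symmetric polynomials,'' \emph{ISIT}, 2018.
\bibitem{TPCKSC} M. C. Tsakiris, L. Peng, A. Conca, L. Kneip, Y. Shi and H. Choi, ``An algebraic-geometric approach for linear regression without correspondences,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020; arXiv:1810.05440.
\bibitem{LLTZ} H. Liang, J. Lu, M. C. Tsakiris and L. Zhi, ``A field-theoretic view of unlabeled sensing,'' arXiv:2303.01175.
\bibitem{LLTZ2} H. Liang, J. Lu, M. C. Tsakiris and L. Zhi, ``Unlabeled sensing using rank-one moment matrix completion,'' arXiv:2405.16407.
\bibitem{MSW} H. Mel\'anov\'a, B. Sturmfels and R. Winter, ``Recovery from power sums,'' arXiv:2106.13981.
\bibitem{DG} N. Dym and S. J. Gortler, ``Low-dimensional invariant embeddings for universal geometric learning,'' \emph{Found. Comput. Math.}, vol. 25, 2025.
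\bibitem{BDES} T. Bendory, N. Dym, D. Edidin and A. Suresh, ``A transversality theorem for semi-algebraic sets with application to signal recovery from the second moment and cryo-EM,'' arXiv:2405.04354.
\bibitem{ABDE} T. Amir, T. Bendory, N. Dym and D. Edidin, ``The stability of generalized phase retrieval problem over compact groups,'' arXiv:2505.04190.
\bibitem{Mather} J. N. Mather, ``Generic projections,'' \emph{Ann. of Math.}, vol. 98, 1973.
\bibitem{BE} R. Beheshti and D. Eisenbud, ``Fibers of generic projections,'' arXiv:0806.1928.
\bibitem{Kleiman} S. L. Kleiman, ``The transversality of a general translate,'' \emph{Compositio Math.}, vol. 28, 1974.
\bibitem{FL} W. Fulton and R. Lazarsfeld, ``Connectivity and its applications in algebraic geometry,'' in \emph{Lecture Notes in Math.}, vol. 862, Springer, 1981.
\bibitem{Mumford} D. Mumford, \emph{Algebraic Geometry I: Complex Projective Varieties}, Springer, 1976.
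\bibitem{Eisenbud} D. Eisenbud, \emph{Commutative Algebra with a View Toward Algebraic Geometry}, Springer, 1995.
\bibitem{DZ} R. Dvornicich and U. Zannier, ``Newton functions generating symmetric fields and irreducibility of Schur polynomials,'' \emph{Adv. Math.}, vol. 222, 2009.
\end{thebibliography}

\end{document}
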